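# The Exact Limits of Efficient Fair Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a polynomial-time algorithm can compete with the best linear classifier under general accuracy and group fairness objectives, which may be non-convex, discontinuous and unbounded. The optimal excess risk is given by a dimension-free variational formula, and it is approached by post-processing one partition of the feature space that does not depend on the objective. No efficient learner does better, whatever kind of classifier it returns. This lower bound is unconditional for statistical query algorithms, and it holds for all algorithms under the planted satisfiability conjecture of Feldman, Perkins and Vempala. For a single loss, it shows that minimizing the convex envelope and post-processing is optimal. For logistic regression, it shows that the linear relaxation is the only tractable constraint of the equalized opportunities type. The proof hides arbitrary score distributions with equal means, up to a small Wasserstein error, in features that appear to carry no information.

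## 1. Introduction

Classifiers that inform decisions about credit, employment or medical care are expected to be accurate and to treat demographic groups alike. The usual measures of both qualities are non-convex in the model parameters, and training methods therefore replace them with convex surrogates. A classifier can satisfy a surrogate fairness constraint and still be unfair [15]. It is thus important to know whether this loss is avoidable.

Consider a feature vector $X\in\mathbb R^d$, a sensitive attribute $A\in\{0,1\}$ observed only during training, and a label $Y\in\{0,1\}$. A classifier computes a real score $T$ from $X$ and predicts $Y=1$ with probability $\sigma(T)=(1+e^{-T})^{-1}$. Logistic regression uses a linear score $T=\beta^\top X$ and the log-loss
$$\ell_1(t)=\log(1+e^{-t}),\qquad \ell_0(t)=\log(1+e^{t}).$$
Taskesen, Nguyen, Kuhn and Blanchet [18] measure discrimination as follows.

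**Definition 1.1 (Unfairness measure).** For $f:(0,1)\to\mathbb R$ and $F=f\circ\sigma$, the unfairness of a score $T$ is
$$\mathbb U_f(T)=\big|\,\mathbb E[F(T)\mid A=1,Y=1]-\mathbb E[F(T)\mid A=0,Y=1]\,\big|.$$

A threshold function $f(z)=\mathbb 1_{\{z\ge\tau\}}$ gives equalized opportunities [10], and $f(z)=z$ gives its probabilistic version. The ideal model of [18] is
$$\min_\beta\; J_\eta(\beta^\top X),\qquad J_\eta(T)=\mathbb E[\ell_Y(T)]+\eta\,\mathbb U_f(T).\tag{1}$$
Because this problem appears difficult, they pass to $f=\log$ and restrict $\eta$, which yields a convex program. We ask what the best efficient algorithm can achieve on the ideal problem itself. The algorithm need not use convex optimization, and it may return a nonlinear or randomized classifier.

Our contributions are the following.

1. **Optimal efficient learning.** For every objective in a broad class, we identify the threshold between the excess risks that are attainable in polynomial time and those that are not. For a single loss, convex relaxation followed by one-dimensional post-processing reaches this threshold.
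2. **Tractable unfairness measures.** We characterize the pairs $(f,\eta)$ for which (1) is efficiently learnable. A constraint on $\mathbb U_f$ is tractable exactly when $F$ is affine.
3. **Hidden unfairness.** Any group-wise distributions of a linear score with a common mean can be hidden from efficient auditors, up to an arbitrarily small Wasserstein error. This follows from a new result on bounded independence, which is the technical core of the paper.

Earlier work falls into three groups. The first studies surrogates for fairness. Linear and second-moment relaxations are proposed in [6, 20], and the failure or consistency of surrogates is analyzed in [15, 17]. Woodworth et al. [20] also prove that learning with the hinge loss under an equalized odds constraint on the sign of the score is hard, assuming that random XOR formulas are hard to refute.

The second group concerns multicalibration [11]. Gopalan et al. [9] show that one multicalibrated predictor can be post-processed to compete with a benchmark class under every convex Lipschitz loss, and Hu et al. [12] add constraints. Our upper bound adapts their argument and the regression boosting procedure of [8]. What is new is that the resulting guarantee is optimal for non-convex objectives.

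The third group proves hardness against learners with unrestricted output. Daniely [4] and Tiegel [19] treat halfspaces with the zero-one loss, and Diakonikolas et al. [5] treat single neurons such as ReLUs and sigmoids. These losses stay bounded in at least one direction, so a reduction may let the hidden score be enormous on a few samples. An exact result for general losses must control the hidden score in $L^1$. We take from [4] the idea of linearizing a low-degree polynomial of a random clause. The connection between $L^1$ approximation, bounded independence and statistical queries appears in [3].

Our main theorem resembles Raghavendra's theorem [16] that one relaxation is optimal for every constraint satisfaction problem under the unique games conjecture. To our knowledge, no such result was known for learning linear predictors.

## 2. Optimal Efficient Learning

Let $Z$ be a *type* with values in a finite set $\mathcal Z$ and a fixed, known distribution $p$ of full support. In (1), the type is $Z=(A,Y)$. We call $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is right-continuous and, for some constant $L$,
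$$|\varphi(t)-\varphi(t')|\le L(1+|t-t'|)\qquad\forall t,t'\in\mathbb R.\tag{2}$$
Lipschitz functions, bounded right-continuous functions and their sums are admissible.

**Definition 2.1 (Criterion).** A criterion assigns to an integrable score $T$, jointly distributed with $Z$, the value
$$J(T)=\max_{i\in[m]}\mathbb E[\varphi^i_Z(T)],$$
where the *losses* $\varphi^i_z$ are admissible.

If $F$ is admissible, then $J_\eta$ is a criterion with $m=2$. Worst-group risks and objectives with penalties for demographic parity or equalized odds are criteria as well. We evaluate the learner by a criterion $J$ and the linear benchmark by a criterion $J'$. The choice $J'=J$ measures excess risk, and $J'=aJ$ measures approximation ratios.

**Definition 2.2 (Efficient learner).** A learner receives $d$, a bound $B\ge1$ and independent samples of $(X,Z)$, where $\|X\|_2\le1$ and $Z\sim p$. It returns a possibly randomized function $g:\mathbb R^d\to\mathbb R$. It has *error* $\gamma$ if, for all such inputs, with probability at least $0.9$,
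$$J(g(X))\le\inf_{\|\beta\|_2\le B}J'(\beta^\top X)+\gamma.$$
It is *efficient* if its running time, the time to evaluate $g$, and $\sup|g|$ are bounded by a polynomial in $d$ and $B$. The polynomial may depend on $J,J',p$ and $\gamma$.

A *statistical query* (SQ) learner [13] sees no samples. It asks for expectations of $[-1,1]$-valued functions of $(X,Z)$ and receives them up to a tolerance. We call it efficient if the number of queries, the inverse tolerance and $\sup|g|$ are polynomially bounded. Its running time is unrestricted.

In statements about running time, we assume that the losses can be evaluated in polynomial time and ignore exponentially small rounding errors. Algorithms may be non-uniform, which serves only to store approximations of fixed real constants.

The optimal error is described by the following objects, which involve no features.

**Definition 2.3 (Blind triples).** A triple $(W,Z,T)$ of random variables is *blind* if $W$ takes finitely many values, $Z\sim p$, the score $T$ is integrable, and
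$$\mathbb E[T\mid W,Z]=\mathbb E[T\mid W].$$
Let $V(W)$ be the infimum of $J(T')$ over all bounded scores $T'$ that are conditionally independent of $Z$ given $W$. Define
$$\Gamma(J,J')=\sup\big\{V(W)-J'(T):\ (W,Z,T)\text{ is blind}\big\}.\tag{3}$$

We call the values of $W$ *cells*. In (3), the learner sees only the cell. The benchmark also sees the type, but within each cell it must give every type the same mean score.

For general algorithms we need a complexity assumption. A distribution $Q$ on $\{\pm1\}^K$ is *$k$-wise uniform* if every $k$ coordinates are uniformly distributed. A *clause* consists of distinct indices $i_1,\dots,i_K\in[n]$ and signs $e_1,\dots,e_K$. For $s\in\{\pm1\}^n$, let $Q_s$ be the distribution of clauses under which the indices are uniform and the vector $(e_js_{i_j})_{j\le K}$ independently has law $Q$.

**Assumption 2.4 (Planted satisfiability).** There is $\kappa\in(0,1]$ with the following property for all sufficiently large $k$ and every $k$-wise uniform $Q$ of full support. No polynomial-time algorithm, given $n^{\kappa k}$ independent clauses, decides with success probability $2/3$ for all large $n$ whether they are uniform or drawn from $Q_s$ for some $s$.

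Feldman, Perkins and Vempala [7, Conjecture 1.5] conjecture that about $n^{(k+1)/2}$ clauses are needed. Their conjecture, read for non-uniform algorithms, gives Assumption 2.4 with $\kappa=1/2$. It is supported by SQ and sum-of-squares lower bounds [7, 14]. The recent attack on noisy XOR in [2] uses specially designed expanders and does not concern random clauses.

**Theorem 2.5 (Optimal error).** *Let $J$ and $J'$ be criteria, and let $\Gamma=\Gamma(J,J')$.*

*(i) If $\gamma>\Gamma$ and the losses of $J$ are bounded below, then there is an efficient learner with error $\gamma$. It can be implemented with statistical queries.*

*(ii) If $\gamma<\Gamma$, then no efficient SQ learner has error $\gamma$. Under Assumption 2.4, no efficient learner has error $\gamma$.*

The learner in (i) partitions the feature space into cells within which all types have nearly the same mean feature vector. This step depends on the criteria only through the required accuracy. It then assigns scores to cells by linear programming.

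For a single loss, (3) becomes explicit. Given losses $\varphi=(\varphi_z)$ and a probability vector $\theta$ on $\mathcal Z$, let
$$H_\varphi(\theta)=\inf_t\sum_z\theta_z\varphi_z(t)$$
be the Bayes risk. Write $\breve\varphi_z$ for the largest convex function below $\varphi_z$.

**Corollary 2.6 (Convex relaxation is optimal).** *If $J(T)=\mathbb E[\varphi_Z(T)]$ and $J'(T)=\mathbb E[\psi_Z(T)]$, with all losses admissible and bounded below, then*
$$\Gamma=\sup\ \mathbb E\big[H_\varphi(\theta)-H_{\breve\psi}(\theta)\big],$$
*where $\theta$ ranges over finitely valued random probability vectors with mean $p$. Every error $\gamma>\Gamma$ is attained by minimizing the empirical risk of $\breve\psi$ over linear scores and post-processing the resulting score.*

For example, take balanced labels $Z\in\{\pm1\}$ and $\varphi_z(t)=\varphi(zt)$. Let $\varphi$ be the hinge loss $(1-t)_+$ with its slope flattened to $-c$ on $t<-1$, where $0<c<1$, so that outliers are discounted. Then $\breve\varphi(t)=c(1-t)_+$, while $H_\varphi(\theta)=2\min_z\theta_z$ and $H_{\breve\varphi}=cH_\varphi$. The optimal excess risk is therefore exactly $1-c$. The optimal approximation ratio, with arbitrarily small additive error, is exactly $1/c$.

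## 3. Fair Logistic Regression

We return to (1). Let $p_{ay}=\mathbb P(A=a,Y=y)$ and $p_{\min}=\min\{p_{01},p_{11}\}$, and assume that $F$ is admissible.

**Theorem 3.1 (Fairness penalties).** *If both functions $\ell_1\pm\eta F/p_{\min}$ are convex, then $\Gamma(J_\eta,J_\eta)=0$, and convex empirical risk minimization is an efficient learner for every error $\gamma>0$. Otherwise $\Gamma(J_\eta,J_\eta)>0$.*

Thus, by Theorem 2.5, whenever (1) fails to be convex term by term, no efficient method solves it to arbitrary accuracy, even with a richer class of classifiers. For twice differentiable $f$, the convexity condition reads
$$\eta\sup_{0<z<1}\Big|\frac{d}{dz}\big(z(1-z)f'(z)\big)\Big|\le p_{\min}.$$
A discontinuous $F$ violates it for every $\eta>0$. We obtain the following ranges.

| Unfairness measure | $f(z)$ | Efficiently learnable for |
|---|---|---|
| Equalized opportunities | $\mathbb 1_{\{z\ge\tau\}}$, $0<\tau<1$ | $\eta=0$ |
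| Probabilistic | $z$ | $\eta\le p_{\min}$ |
| Log-probabilistic | $\log z$ | $\eta\le p_{\min}$ |
| Linear | $\log\frac z{1-z}$ | all $\eta$ |

Sufficiency in the third row is due to [18].

Fairness can also be imposed as a constraint. Call $f$ *enforceable* if, for every level $\lambda\ge0$ and every $\varepsilon>0$, some efficient learner returns with probability $0.9$ a score with the following two properties. Its unfairness is at most $\lambda+\varepsilon$. Its log-loss exceeds by at most $\varepsilon$ that of the best linear score with $\|\beta\|_2\le B$ and unfairness at most $\lambda$.

**Corollary 3.2 (Fairness constraints).** *If $F$ is affine, then $f$ is enforceable. Otherwise it is not enforceable by SQ learners and, under Assumption 2.4, not enforceable at all.*

Distributional robustness with a polynomially small radius does not remove the lower bound for (1). Suppose that $F$ is Lipschitz and that, as in [18], the benchmark is evaluated in the worst case over a Wasserstein ball of radius $\rho$ with fixed marginal of $(A,Y)$. Under the Euclidean ground norm, this raises the benchmark by $O(\rho B)$. Padding our hard instances with zero features makes $B$ an arbitrarily small power of $d$. The lower bound therefore persists for $\rho=d^{-a}$ with any $a>0$.

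## 4. Hidden Unfairness

An auditor may wish to certify that no linear classifier built on a given set of features can discriminate. Differences between group means are easy to detect, and removing them defeats linear adversaries with convex losses [1]. We show that, in the worst case, an efficient auditor can certify nothing more about the score distributions. Below, $\mathbb W$ is the type-1 Wasserstein distance on $\mathbb R$.

**Theorem 4.1 (Hidden scores).** *Let $(W,Z,T)$ be blind, and let $\delta>0$ and $c\ge1$. For all large $n$ there are a dimension $d\ge n$ and distributions $\mathbb P_0$ and $\mathbb P_s$, $s\in\{\pm1\}^n$, of $(X,W,Z)$. Under each of them $\|X\|_2\le1$ and $(W,Z)$ has the given law, and the following hold.*

*(a) Under $\mathbb P_0$, the features $X$ are independent of $Z$ given $W$.*

*(b) For each $s$ there is $\beta_s$ with $\|\beta_s\|_2\le d$ such that, given any value of $(W,Z)$, the law of $\beta_s^\top X$ under $\mathbb P_s$ is within $\mathbb W$-distance $\delta$ of the law of $T$.*

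*(c) For every $[-1,1]$-valued function $\chi$ of $(X,Z)$, the average of $(\mathbb E_{\mathbb P_s}\chi-\mathbb E_{\mathbb P_0}\chi)^2$ over $s$ is at most $d^{-c}$.*

*(d) Under Assumption 2.4, no algorithm with running time $d^c$ decides with success probability $2/3$, for all large $n$, whether its samples come from $\mathbb P_0$ or from some $\mathbb P_s$.*

If $W$ is constant, then every classifier is perfectly fair under $\mathbb P_0$. Under $\mathbb P_s$, one linear score has essentially any prescribed group-wise laws with equal means.

Theorem 4.1 rests on the following unconditional statement, in which $U$ denotes the uniform distribution on the cube.

**Proposition 4.2 (Bounded independence).** *Let $\mu_1,\dots,\mu_r$ be distributions on $\mathbb R$ with mean zero, and let $C\in\mathbb N$ and $\delta>0$. There are $K,D\in\mathbb N$, a polynomial $q$ of degree $D$ on $\{\pm1\}^K$, and $CD$-wise uniform distributions $\nu_1,\dots,\nu_r$ of full support such that $\mathbb E_U|q|\le\delta$ and the law of $q$ under each $\nu_i$ is within $\mathbb W$-distance $\delta$ of $\mu_i$.*

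The difficulty is that $C$ must be arbitrarily large, because degree $D$ costs $n^D$ features while $CD$-wise uniformity gives hardness $n^{\Omega(CD)}$.

The construction starts from a product $S_1\cdots S_N$ of independent sums of signs. At the points that dominate the $L^1$ norm of this product, a fraction of order $4^{-l}$ of the factors have $2^{-l}$ times the typical size. An even polynomial needs degree about $4^l$ to tell such a factor from a much smaller one. Each scale $l$ therefore contributes order $N$ to the degree needed to recognize these points. The number of scales is unlimited, while the product has degree only $N$. We can thus inflate the probability of these points without changing any moment of order at most $CN$. A stopped random walk then produces the laws $\mu_i$.

Our lower bounds concern worst-case distributions and exclude every polynomial, but the constants are very large. We do not determine the true superpolynomial complexity. We also do not know whether Assumption 2.4 can be replaced by a lattice assumption.

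## Appendix A. Proofs

Section A.3 is independent of the other two sections. Section A.1 uses Theorem 4.1, and Section A.2 uses Section A.1.

### A.1. Proofs of Section 2

The following lemma is a version of the boosting argument of [8].

**Lemma A.1 (Multicalibrated partitions).** *Let $\alpha\in(0,1)$. In time polynomial in $d$ and $1/\alpha$, and with statistical queries of inverse-polynomial tolerance, one can construct an efficiently computable partition $W=W(X)$ with polynomially many cells such that*
$$e(W):=\mathbb E\big\|\mathbb E[X\mid W,Z]-\mathbb E[X\mid W]\big\|_2\le\alpha.$$

*Proof.* Put $r=|\mathcal Z|$ and
$$\theta_{wz}=\mathbb P(Z=z\mid W=w),\qquad v_{wz}=\mathbb E\big[(\mathbb 1_{\{Z=z\}}-\theta_{wz})X\mid W=w\big].$$
Then $e(W)=\mathbb E\sum_z\|v_{Wz}\|_2$. The potential $\Phi(W)=\mathbb E\sum_z(\mathbb 1_{\{Z=z\}}-\theta_{Wz})^2\in[0,1]$ is the least squared error of any predictor based on $W$. As $\|X\|_2\le1$, the predictor $(\theta_{Wz}+v_{Wz}^\top X)_z$ has squared error at most
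$$\Phi(W)-\mathbb E\sum_z\|v_{Wz}\|_2^2\le\Phi(W)-e(W)^2/r.$$

Estimate $\theta_{wz}$ and $v_{wz}$ to accuracy $\zeta$ on every cell whose probability is at least $\zeta$ divided by the number of cells. Clip the estimated predictor to $[0,1]^r$ and round it to a grid of mesh $\zeta$. Its level sets form a partition $W^+$ with $O(\zeta^{-r})$ cells, and
$$\Phi(W^+)\le\Phi(W)-e(W)^2/r+O(r\zeta).$$
Take $\zeta$ to be a small multiple of $\alpha^2/r^2$ and iterate from the trivial partition. One of the first $\lceil8r/\alpha^2\rceil+1$ partitions has $e(W)\le\alpha/2$. The same estimates give each $e(W)$ to within $\alpha/4$, so we return the partition with the smallest estimate. ∎

*Proof of Theorem 2.5.* **(i)** Let $0<\varepsilon<\min\{1,(\gamma-\Gamma)/3\}$, and let $L\ge1$ satisfy (2) for all losses. Apply Lemma A.1 with $\alpha=\varepsilon/(L(1+B))$.

Fix $\beta$ with $\|\beta\|_2\le B$. Let $I$ be an independent Bernoulli variable of mean $\alpha$, and set
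$$T=\beta^\top X+\frac I\alpha\,\beta^\top\big(\mathbb E[X\mid W]-\mathbb E[X\mid W,Z]\big).$$
The triple $(W,Z,T)$ is blind. Moreover, $\mathbb P(T\ne\beta^\top X)\le\alpha$ and $\mathbb E|T-\beta^\top X|\le\alpha B$. By (2), $J'(T)\le J'(\beta^\top X)+\varepsilon$. Hence
$$V(W)\le\inf_{\|\beta\|_2\le B}J'(\beta^\top X)+\Gamma+\varepsilon.$$

It remains to approach $V(W)$ efficiently. The integer vectors $(\lceil\varphi^i_z(t)/\varepsilon\rceil)_{i,z}$, $t\in\mathbb R$, are bounded below. By Dickson's lemma, this set has finitely many minimal elements in the coordinatewise order. So there is a fixed finite set $\mathcal T\subset\mathbb R$ such that every $t$ admits $t'\in\mathcal T$ with $\varphi^i_z(t')\le\varphi^i_z(t)+\varepsilon$ for all $i$ and $z$.

Minimizing $J$ over randomized maps from cells to $\mathcal T$ is a linear program of polynomial size with value at most $V(W)+\varepsilon$. Solving it with sufficiently accurate estimates of $\mathbb P(W=w,Z=z)$ loses at most another $\varepsilon$. By Hoeffding's inequality, all queries can be answered from polynomially many fresh samples.

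**(ii)** Choose a blind triple and $\varepsilon>0$ with $J'(T)+\gamma+5\varepsilon\le V(W)$. We claim that, for sufficiently small $a>0$,
$$\mathbb E|\tilde T-T-a|\le a^2\quad\Longrightarrow\quad\big|\mathbb E[\psi_Z(\tilde T)]-\mathbb E[\psi_Z(T)]\big|\le\varepsilon\tag{4}$$
for any fixed finite collection of admissible losses $\psi$. Indeed, as $a\to0$, the premise gives $\tilde T\to T$ in $L^1$ and $\mathbb P(\tilde T<T)\le a$. Right-continuity implies $\psi_Z(\tilde T)\to\psi_Z(T)$ in probability, and (2) supplies uniform integrability.

Apply Theorem 4.1 to the blind triple $(W,Z,T+a)$ with $\delta=a^2$ and an exponent $c$ chosen below. Suppose that an efficient learner has error $\gamma$, and run it with $B=d$.

- Under $\mathbb P_0$, part (a) gives $J(g(X))\ge V(W)$ for every possible output $g$.
- Under $\mathbb P_s$, part (b) and (4) give $J'(\beta_s^\top X)\le J'(T)+\varepsilon$. Thus $J(g(X))\le V(W)-4\varepsilon$ with probability at least $0.9$.

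The losses of $g$ are polynomially bounded. We can therefore estimate $J(g(X))$ to within $\varepsilon$, using polynomially many further samples or $m$ further queries, and compare it with $V(W)-2\varepsilon$. The resulting test runs in time $d^{c_0}$ or, in the SQ case, makes at most $d^{c_0}$ queries of tolerance at least $d^{-c_0}$. Here $c_0$ does not depend on $c$. Take $c=3c_0+1$. For a general learner, the test contradicts (d).

For an SQ learner, fix its random bits and consider the queries made by the test when all answers are the exact $\mathbb P_0$-expectations. On these answers the test reports $\mathbb P_0$. By (c), Markov's inequality and a union bound, the answers are also valid for $\mathbb P_s$, except for a fraction $d^{3c_0-c}=1/d$ of all $s$. Averaging over the random bits yields an $s$ and a valid oracle for which the test errs with probability at least $1-1/d$. This is again a contradiction. ∎

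*Proof of Corollary 2.6.* Let $\theta_W$ be the conditional law of $Z$ given $W$. Every finitely valued random probability vector with mean $p$ arises in this way, and $V(W)=\mathbb E[H_\varphi(\theta_W)]$.

A blind score is specified by a mean $t$ in each cell and, for each type, a law with mean $t$. The infimum of the expectation of $\psi_z$ over such laws is $\breve\psi_z(t)$. The infimum of $J'(T)$ for a given $(W,Z)$ is thus $\mathbb E[H_{\breve\psi}(\theta_W)]$, which proves the formula.

The functions $\breve\psi_z$ are convex with at most linear growth, hence Lipschitz. By the standard Rademacher bound for Lipschitz losses of linear scores, empirical risk minimization with polynomially many samples finds an $\varepsilon$-minimizer $\hat\beta$ of their risk. Let $W$ be $\hat\beta^\top X$ rounded to a multiple of $\varepsilon$. Then
$$V(W)\le\Gamma+\mathbb E[H_{\breve\psi}(\theta_W)]\le\Gamma+\mathbb E[\breve\psi_Z(W)]\le\Gamma+\inf_{\|\beta\|_2\le B}J'(\beta^\top X)+O(\varepsilon).$$
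Post-process $W$ as in the proof of Theorem 2.5(i). ∎

### A.2. Proofs of Section 3

*Proof of Theorem 3.1.* Let $G(T)$ be the difference inside the absolute value in Definition 1.1. Then $J_\eta=\max\{J^+,J^-\}$, where $J^\pm(T)=\mathbb E[\ell_Y(T)]\pm\eta G(T)$ has the losses
$$\varphi^\pm_{11}=\ell_1\pm\eta F/p_{11},\qquad\varphi^\pm_{01}=\ell_1\mp\eta F/p_{01},\qquad\varphi^\pm_{00}=\varphi^\pm_{10}=\ell_0.$$

If $\ell_1\pm\eta F/p_{\min}$ are convex, then so are all these losses. For any blind triple, Jensen's inequality gives $J_\eta(T)\ge J_\eta(\mathbb E[T\mid W])\ge V(W)$, so $\Gamma\le0$. Triples with constant $W$ and with $T$ independent of $Z$ show that $\Gamma\ge0$. Convex admissible losses are Lipschitz, so empirical risk minimization is efficient as above.

Suppose now that the condition fails. The objective is unchanged if we swap the groups or replace $F$ with $-F$. We may therefore assume that $\varphi=\varphi^+_{11}$ is not convex. Choose a two-point law $\mu$ with mean $t_0$ such that
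$$\Delta:=\varphi(t_0)-\mathbb E_\mu[\varphi]>0.$$
The function $F$ is non-constant. Being right-continuous, it has only countably many discontinuities, so it has continuity points $t_1,t_2$ with $c_1:=(F(t_1)-F(t_2))/2>0$.

Put $p_1=p_{01}+p_{11}$ and define four cells as follows. Among the negative examples, $W$ is independent of $A$.

| $w$ | $\mathbb P(W=w\mid A=1,Y=1)$ | $\mathbb P(W=w\mid A=0,Y=1)$ | $\mathbb P(W=w,Y=0)$ |
|---|---|---|---|
| 0 | $\delta$ | $\delta$ | $\delta p_1e^{-t_0}$ |
| 1 | $a+\varepsilon$ | $a$ | $ap_1e^{-t_1}$ |
| 2 | $a$ | $a+\varepsilon$ | $ap_1e^{-t_2}$ |
| 3 | remainder | remainder | remainder |

Fix $a>0$ so small that the remainders are positive for all $0<\delta,\varepsilon\le a$. Assigning the score $t$ to cell $w$ contributes $\Lambda_w(t)$ to $J^+$, where
$$\begin{aligned}\Lambda_0&=\delta p_1(\ell_1+e^{-t_0}\ell_0),\\ \Lambda_1&=ap_1(\ell_1+e^{-t_1}\ell_0)+\varepsilon(p_{11}\ell_1+\eta F),\\ \Lambda_2&=ap_1(\ell_1+e^{-t_2}\ell_0)+\varepsilon(p_{01}\ell_1-\eta F).\end{aligned}$$
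The terms with $F$ cancel in cell 3, so $\Lambda_3\ge0$. As $J_\eta\ge J^+$, we have $V(W)\ge\sum_w\inf\Lambda_w$.

The function $\ell_1+e^{-t_w}\ell_0$ is strictly convex, grows linearly at both ends and is minimized at $t_w$. The perturbations in $\Lambda_1$ and $\Lambda_2$ are $O(\varepsilon(1+|t|))$. For small $\varepsilon$, both infima are therefore finite, and all $\varepsilon$-minimizers $t_1',t_2'$ of $\Lambda_1,\Lambda_2$ satisfy $F(t_1')-F(t_2')\ge c_1$. Fix such an $\varepsilon$, and then fix $\delta$ with $\delta\,|\mathbb E_\mu[F]-F(t_0)|\le\varepsilon c_1$.

In cells $w=1,2,3$, let $T$ equal an $\varepsilon'$-minimizer $t_w'$ of $\Lambda_w$, where $\varepsilon'\le\varepsilon$. In cell 0, let $T\sim\mu$ for type $(1,1)$ and $T=t_0$ for all other types. This triple is blind, and
$$G(T)=\varepsilon\big(F(t_1')-F(t_2')\big)+\delta\big(\mathbb E_\mu[F]-F(t_0)\big)\ge0.$$
Consequently,
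$$J_\eta(T)=J^+(T)\le\sum_w\inf\Lambda_w+3\varepsilon'-\delta p_{11}\Delta.$$
Letting $\varepsilon'\to0$ gives $\Gamma\ge\delta p_{11}\Delta>0$. ∎

*Proof of Corollary 3.2.* If $F$ is affine, minimize the empirical log-loss subject to empirical unfairness at most $\lambda+\varepsilon/2$. This is a convex program, and uniform convergence gives the claim.

If $\ell_1\pm\eta F/p_{\min}$ were convex for every $\eta$, then $\pm F$ would be convex and $F$ would be affine. For non-affine $F$, Theorem 3.1 thus provides $\eta$, a blind triple and $\varepsilon>0$ such that
$$J_\eta(T)+2(1+\eta)\varepsilon\le V(W)-4\varepsilon.$$
Set $\lambda=\mathbb U_f(T)+\varepsilon$. By (4), we can make both the log-loss and the unfairness of the hidden score $\beta_s^\top X$ lie within $\varepsilon$ of those of $T$. A learner enforcing $f$ at level $\lambda$ then achieves $J_\eta(g(X))\le V(W)-4\varepsilon$ under $\mathbb P_s$. The test in the proof of Theorem 2.5(ii) yields the same contradictions as before. ∎

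### A.3. Proofs of Section 4

Set $b=2000$, and let $M\ge16b^4$ be an integer. Let $S$ be half the sum of $2M$ independent uniform signs. On $\mathcal V=\{0,\dots,M\}$, define the law of $|S|$ and its size-biased version by
$$u(v)=\mathbb P(|S|=v),\qquad\tau(v)=\frac{v\,u(v)}{\mathbb E|S|}.$$
Define also
$$\mathcal S=\Big\{br:\ r\in\mathbb N,\ 1\le r\le\frac{\sqrt M}{4b^2}\Big\},\qquad m_y=\Big\lfloor\frac M{16b^2y^2}\Big\rfloor\ge1\quad(y\in\mathcal S).$$
In this section, $y$ denotes an element of $\mathcal S$, and $\delta_v$ is the point mass at $v$.

The first lemma replaces $\delta_y$ with a signed measure that has the same low even moments but lies mostly at a much smaller value.

**Lemma A.2 (Interpolation).** *There are signed measures $\rho_y$ on $\mathcal V$, for $y\in\mathcal S$, such that*
$$\sum_v\rho_y(v)v^{2e}=y^{2e}\qquad(e=0,\dots,m_y),\tag{5}$$
$$\sum_v\frac vy|\rho_y(v)|\le\frac4b,\tag{6}$$
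$$\sum_{y\in\mathcal S}\frac{u(y)}{u(v)}|\rho_y(v)|\le3\qquad(v\in\mathcal V).\tag{7}$$
*Moreover, $\sum_{y\in\mathcal S}\tau(y)m_y\to\infty$ as $M\to\infty$.*

*Proof.* Write $y=br$, $R=by$ and $m=m_y$. Consider the nodes
$$r,\quad R,\quad 2R,\quad 4R,\quad 6R,\quad\dots,\quad 2mR,$$
all of which are at most $M/2$. For a node $v$, define
$$\rho_y(v)=\prod_{v'\ne v}\frac{y^2-v'^2}{v^2-v'^2},$$
where $v'$ ranges over the other nodes. Set $\rho_y=0$ elsewhere. Lagrange interpolation in the variable $v^2$ gives (5).

Since $r<y<R$, we have
$$|\rho_y(r)|\le1,\qquad|\rho_y(R)|\le\frac1{b^2}\prod_{i\ge1}\Big(1-\frac1{4i^2}\Big)^{-1}\le\frac2{b^2}.$$
For $v=2jR$, the factors of the nodes $r$ and $R$ are at most $1/(4b^2j^2)$ and $1/(3j^2)$ in absolute value. The product of the remaining factors is bounded by
$$\prod_{i\in[m]\setminus\{j\}}\frac{i^2}{|j^2-i^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}=2\prod_{i=1}^j\Big(1-\frac{2i-1}{m+i}\Big)\le2e^{-j^2/(2m)}.$$
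As $m\le M/(16R^2)$, it follows that
$$|\rho_y(v)|\le\frac{e^{-2v^2/M}}{6b^2j^4}\qquad(v=2jR).$$
The sum in (6) is thus at most $b^{-1}\big(1+2+\frac13\sum_jj^{-3}\big)\le4/b$.

For $1\le v\le M/2$,
$$\frac{u(y)}{u(v)}\le\frac{\binom{2M}M}{\binom{2M}{M+v}}=\prod_{i=1}^v\Big(1+\frac{2i-1}{M-i+1}\Big)\le e^{2v^2/M}.\tag{8}$$
This is at most $2$ at the nodes $r$ and $R$, because $R\le\sqrt M/4$. A fixed $v$ is the node $r$ for at most one $y$, the node $R$ for at most one $y$, and the node $2jR$ for at most one $y$ per value of $j$. The sum in (7) is therefore at most $2+4b^{-2}+\sum_j(6b^2j^4)^{-1}\le3$.

Finally, the second inequality in (8) and $\binom{2M}M4^{-M}\ge1/(2\sqrt M)$ give $u(y)\ge1/(2\sqrt M)$. Also $\mathbb E|S|\le\sqrt M$ and $m_y\ge M/(32b^2y^2)$. Hence $\tau(y)m_y\ge1/(64b^3r)$, and the harmonic series diverges. ∎

The next lemma uses all these scales together to inflate one level set of a polynomial.

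**Lemma A.3 (Inflating a rare event).** *For all $C\in\mathbb N$ and $\delta>0$ there are a polynomial $q$ of some degree $N$ on a cube, a number $\pi\in(0,1)$, and a $CN$-wise uniform distribution $\nu=\pi\nu^*+\nu'$ such that*

- *$\nu^*$ is a probability distribution under which $q$ is uniform on $\{\pm1\}$;*
- *$U/2\le\nu'\le3U/2$;*
- *$\mathbb E_U|q|\le\delta\pi$.*

*Proof.* Fix $M$ with $\sum_y\tau(y)m_y\ge600C$. Since $\tau$ is rational, there are arbitrarily large $N$ for which all $n_v=N\tau(v)$ are multiples of $1200$. Put $k_y=n_y/600$ for $y\in\mathcal S$, and $k_v=0$ otherwise.

Let $\mathcal C\subset\mathcal V^N$ consist of the vectors in which each $v$ occurs exactly $n_v$ times. Let $\upsilon$ be the uniform distribution on $\mathcal C$, and put $P=u^{\otimes N}$. Write $\operatorname{Sym}$ for averaging a measure over all permutations of the coordinates.

*Step 1: A signed measure with vanishing moments.* Define
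$$\Delta_y=\sum_{\substack{I\subseteq[k_y]\\|I|>k_y/2}}\ \bigotimes_{i\in I}(\delta_y-\rho_y)\otimes\bigotimes_{i\notin I}\rho_y,\qquad\Delta=\operatorname{Sym}\Big(\bigotimes_{y\in\mathcal S}\Delta_y\otimes\bigotimes_{v\in\mathcal V}\delta_v^{\otimes(n_v-k_v)}\Big),$$
where the factor with index $i$ acts on coordinate $i$ of its block. Suppose that a monomial $\prod_iv_i^{2e_i}$ has nonzero integral under $\Delta$. By (5), there are then disjoint sets of coordinates, one for each $y\in\mathcal S$, each containing more than $k_y/2$ coordinates with $e_i>m_y$. The degree of the monomial thus exceeds $\sum_yk_ym_y\ge CN$. Hence $\Delta$ annihilates every polynomial of degree at most $CN$ that is even in each variable.

*Step 2: Comparing $\Delta$ with $\upsilon$.* We claim that, pointwise on $\mathcal V^N$,
$$P(\mathcal C)\,|\Delta-\upsilon|\le\varepsilon_NP,\qquad\varepsilon_N=\prod_{y\in\mathcal S}(1+2^{-k_y})-1.\tag{9}$$

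If the sum defining $\Delta_y$ ranged over all $I$, it would equal $\delta_y^{\otimes k_y}$. Expanding the omitted terms expresses $\Delta_y-\delta_y^{\otimes k_y}$ as a sum of at most $3^{k_y}$ tensor products of $\delta_y$ and $\rho_y$, with coefficients $\pm1$. Each product has at least $k_y/2$ factors $\rho_y$.

Thus $\Delta-\upsilon$ is a sum, over nonempty $\mathcal S'\subseteq\mathcal S$, of at most $3^{k'}$ terms each, where $k'=\sum_{y\in\mathcal S'}k_y$. Each term is bounded in absolute value by a measure
$$\lambda=\operatorname{Sym}\Big(\bigotimes_{y\in\mathcal S'}|\rho_y|^{\otimes j_y}\otimes\bigotimes_{v\in\mathcal V}\delta_v^{\otimes(n_v-j_v)}\Big),$$
where $k_y/2\le j_y\le k_y$ for $y\in\mathcal S'$, and $j_v=0$ otherwise.

To bound $\lambda$, put
$$a_v=1-\frac16\sum_{y\in\mathcal S'}\frac{u(y)}{u(v)}|\rho_y(v)|.$$
By (7), $a_v\in[1/2,1]$. We can therefore decompose $u$ into nonnegative measures as
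$$u=\sum_va_vu(v)\,\delta_v+\sum_{y\in\mathcal S'}\frac{u(y)}6\,|\rho_y|.$$
Expand the $N$-th tensor power of this identity. Keep only the products with $n_v-j_v$ factors from the $v$-th term of the first sum and $j_y$ factors from the $y$-th term of the second. Since $P(\mathcal C)=N!\prod_vu(v)^{n_v}/n_v!$ and $a_v\le1$, we obtain
$$P\ \ge\ P(\mathcal C)\,\prod_{y\in\mathcal S'}\binom{n_y}{j_y}6^{-j_y}\ \prod_va_v^{n_v}\ \lambda.\tag{10}$$

As $n_y/j_y\ge600$, we have $\binom{n_y}{j_y}6^{-j_y}\ge100^{j_y}\ge10^{k_y}$. Next, use the inequality $1-t\ge e^{-2t}$ on $[0,1/2]$, the identity $n_vu(y)/u(v)=n_yv/y$, and (6). They give
$$\prod_va_v^{n_v}\ge\exp\Big(-\frac13\sum_{y\in\mathcal S'}n_y\sum_v\frac vy|\rho_y(v)|\Big)\ge e^{-800k'/b}=e^{-0.4k'}.$$
By (10), the terms belonging to $\mathcal S'$ contribute at most $(3e^{0.4}/10)^{k'}P\le2^{-k'}P$ to the left side of (9). Summing over $\mathcal S'$ proves the claim.

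*Step 3: The distribution on the cube.* Put $\pi=P(\mathcal C)/(2\varepsilon_N)$. By (9),
$$P+\pi\Delta=\pi\upsilon+P'\qquad\text{with}\qquad P/2\le P'\le3P/2.$$
This measure is nonnegative, and it has mass one by Step 1. In particular, $\pi\le1/2$.

Split the cube $\{\pm1\}^{2MN}$ into $N$ blocks of length $2M$, and let $S_i$ be half the sum of block $i$. Given $(v_1,\dots,v_N)$, draw the blocks independently and uniformly subject to $|S_i|=v_i$. This kernel maps $P$ to $U$. Let $\nu,\nu^*,\nu'$ be the images of $P+\pi\Delta$, $\upsilon$ and $P'$.

The conditional expectation, given $S_i$, of a monomial of degree $j$ in block $i$ is a polynomial of degree at most $j$ in $S_i$. Conditioning only on $|S_i|$ retains its even part. Step 1 therefore shows that $\nu$ and $U$ agree on all monomials of degree at most $CN$. Thus $\nu$ is $CN$-wise uniform.

*Step 4: The polynomial.* Let $\Pi=\prod_{v\ge1}v^{n_v}$ and $q=S_1\cdots S_N/\Pi$. Since $n_0=0$, the value of $q$ under $\nu^*$ is a uniform sign.

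The set $\mathcal C$ is the most likely type class under $\tau^{\otimes N}$, and there are at most $(N+1)^{M+1}$ type classes. Hence
$$(N+1)^{-M-1}\le\tau^{\otimes N}(\mathcal C)=\frac{P(\mathcal C)\,\Pi}{(\mathbb E|S|)^N}=\frac{P(\mathcal C)}{\mathbb E_U|q|}.$$
It follows that $\mathbb E_U|q|\le2\varepsilon_N(N+1)^{M+1}\pi$. For fixed $M$, the number $\varepsilon_N$ decays exponentially in $N$. So this bound is at most $\delta\pi$ for large $N$. ∎

*Proof of Proposition 4.2.* We use Skorokhod's embedding with a lazy random walk.

Taking conditional expectations on a fine finite partition and then rounding without bias, we may assume that every $\mu_i$ is supported on $h\cdot\{-H,\dots,H\}$ for some $h>0$ and $H\in\mathbb N$. This preserves the means and costs at most $\delta/3$ in $\mathbb W$. Each $\mu_i$ is then a mixture of mean-zero laws on sets $\{-ha,ha'\}$, where either $a,a'\in[H]$ or $a=a'=0$.

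Apply Lemma A.3 with $C$ and a small $\delta_0$ to obtain $q_0$, its degree $D$, and $\nu=\pi\nu^*+\nu'$. Take $R=\lceil R_0/\pi\rceil$ copies of its cube and set
$$q(\xi^1,\dots,\xi^R)=h\sum_{j=1}^Rq_0(\xi^j).$$
Then $\mathbb E_U|q|\le h(R_0+1)\delta_0$.

To sample from $\nu_i$, first draw $(a,a')$ according to the mixture for $\mu_i$. Start a walk at zero, and stop it when it reaches $\{-a,a'\}$. Draw the blocks $\xi^j$ in order as follows.

- If the walk has not stopped, then with probability $\pi$ draw $\xi^j\sim\nu^*$ and move the walk by $q_0(\xi^j)$. With the remaining probability, draw $\xi^j\sim\nu'/(1-\pi)$ and leave the walk in place.
- If the walk has stopped, draw $\xi^j\sim U$.

Given the past, each block has law $\nu$ or $U$. Hence $\nu_i$ has full support. It is also $CD$-wise uniform: a nonconstant multilinear monomial of degree at most $CD$ has conditional mean zero given everything before the last block that it involves.

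The stopped value of the walk, multiplied by $h$, has law $\mu_i$. Given $(a,a')$, the expected stopping time is $aa'/\pi$. So the walk is still running after $R$ steps with probability at most $H^2/R_0$. The blocks that do not move the walk contribute at most $\frac32h(R_0+1)\delta_0$ to $q$ in $L^1$. The law of $q$ under $\nu_i$ is therefore within $\mathbb W$-distance
$$\frac{2hH^3}{R_0}+\frac32h(R_0+1)\delta_0$$
of $\mu_i$. Choose $R_0$ large and then $\delta_0$ small so that each term is at most $\delta/3$. ∎

*Proof of Theorem 4.1.* Let $\Omega$ be the support of $(W,Z)$, and put $\bar T_w=\mathbb E[T\mid W=w]$. For $\omega=(w,z)\in\Omega$, let $\mu_\omega$ be the conditional law of $T-\bar T_w$. It has mean zero because the triple is blind.

Apply Proposition 4.2 to these laws with accuracy $\delta/|\Omega|$ and a sufficiently large integer $C\ge2c/\kappa$. For parts (a)–(c), one may take $\kappa=1$. The product $Q=\bigotimes_\omega\nu_\omega$ has full support and is $k$-wise uniform for $k=CD$. Let $K$ now denote its number of coordinates. None of these objects depends on $n$.

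We turn a clause $(i,e)$ into a sample as follows. Draw $(W,Z)$ independently of the clause, and replace all signs $e_j$ outside the block indexed by $(W,Z)$ with fresh uniform signs. For each cell $w$, each $I\subseteq[K]$ with $|I|\le D$, and each $\iota\in[n]^I$, define
$$X_{w,I,\iota}=2^{-K}\,\mathbb 1_{\{W=w\}}\prod_{j\in I}e_j\,\mathbb 1_{\{i_j=\iota_j\}}.$$
At most $2^K$ entries are nonzero, so $\|X\|_2\le1$. The dimension satisfies $n\le d\le n^{2D}$ for large $n$. Let $\mathbb P_0$ and $\mathbb P_s$ be the laws obtained from uniform clauses and from $Q_s$, respectively.

**(a)** A uniform clause remains uniform and independent of $(W,Z)$ after resampling. The vector $X$ is a function of this clause and $W$.

**(b)** Put $\xi_j=e_js_{i_j}$, using the resampled signs, and let $\xi^\omega$ be the block with index $\omega$. For $|I|\le D$,
$$\mathbb 1_{\{W=w\}}\prod_{j\in I}\xi_j=2^K\sum_{\iota\in[n]^I}\Big(\prod_{j\in I}s_{\iota_j}\Big)X_{w,I,\iota}.$$
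Thus $\bar T_W+\sum_\omega q(\xi^\omega)=\beta_s^\top X$ for a vector $\beta_s$ whose entries are bounded independently of $n$. Hence $\|\beta_s\|_2=O(\sqrt d)\le d$ for large $n$.

Given $(W,Z)=\omega$, the block $\xi^\omega$ has law $\nu_\omega$. Every other block is uniform and contributes at most $\delta/|\Omega|$ in $L^1$. The total Wasserstein error is therefore at most $\delta$.

**(c)** After averaging over the randomness of the transformation, $\chi$ becomes a $[-1,1]$-valued function of the original clause. The density of $Q$ with respect to $U$ is
$$1+\sum_{|I|>k}\hat Q(I)\prod_{j\in I}\xi_j,\qquad|\hat Q(I)|\le1.$$
Condition on the uniformly random set $R=\{i_j:j\in I\}$. The contribution of $I$ to $\mathbb E_{\mathbb P_s}\chi-\mathbb E_{\mathbb P_0}\chi$ then takes the form
$$\binom n{|I|}^{-1}\sum_{R\subseteq[n],\,|R|=|I|}a_R\prod_{l\in R}s_l,\qquad|a_R|\le1,$$
where the $a_R$ do not depend on $s$. By orthogonality, its mean square over $s$ is at most $\binom n{|I|}^{-1}$. For large $n$, the mean square of the sum over $I$ is thus at most
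$$4^K\binom n{k+1}^{-1}\le n^{-k}\le d^{-c}.$$

**(d)** The transformation takes polynomial time and does not use $s$. An algorithm with running time $d^c$ uses at most $n^{2cD}\le n^{\kappa k}$ samples. If it distinguished $\mathbb P_0$ from the distributions $\mathbb P_s$, it would violate Assumption 2.4 for $Q$. ∎
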